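# A Four-Cell Proof of a Coevolutionary Free Lunch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The No-Free-Lunch theorem does not extend to all of coevolution. Service and Tauritz proved that maximization over all test cases, with Bayes optimal candidate selection, exhibits free lunches under the weak preference relation. Their proof counts the successes of two search heuristics with binomial sums and compares the totals in a plot.

We give a proof with no calculation. It compares two heuristics which differ only in their last two evaluations. It applies to every finite problem with at least three candidates, three tests and two outcomes, which includes every size at which the original argument gives a separation.

As a supplement, we treat the rule which maximizes the probability of selecting a solution on all finite problems with at least two candidates, two tests and two outcomes. Free lunches occur unless all three numbers equal two.

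## Categories and Subject Descriptors

G.1.6 [**Numerical Analysis**]: Optimization; F.2 [**Analysis of Algorithms and Problem Complexity**]

## General Terms

Theory

## Keywords

No Free Lunch, Coevolution, Weak Preference

## 1. INTRODUCTION

According to the No-Free-Lunch (NFL) theorem, no black-box optimizer has an advantage on average over all objective functions [10]. In coevolution a candidate is judged by its interactions with many tests, and such an advantage can exist [11]. Service and Tauritz gave a framework for asking when it does, and used it to establish a free lunch for maximization over all test cases [8, Theorem 6.1].

The contribution of this paper is a short proof of that theorem. We never determine how well either of our two heuristics performs. They behave identically except on one small family of interaction functions. On that family the first never fails, while the second must fail at least once, because it cannot tell apart two functions with different solutions.

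Section 2 reviews earlier work and Section 3 supplies the definitions. The proof is in Section 4.1. Section 4.2, which the proof does not need, treats smaller problems. Section 5 concludes.

## 2. NO-FREE-LUNCH BACKGROUND

### 2.1 Coevolutionary Free Lunches

Wolpert and Macready [11] split a coevolutionary algorithm into a search heuristic and a rule for selecting a champion, and found free lunches for worst-case performance. Service and Tauritz [8] combined this model with Ficici's weak preference relation [2].

The proof in [8] takes $n$ candidates, $n$ tests and two outcomes. One heuristic evaluates every candidate on one test, and the other evaluates one candidate on every test. The functions on which each returns a solution are counted exactly. For the second heuristic this requires a binomial sum of maxima, and a determination of which term attains each maximum. The two resulting formulas both equal 12 at $n=2$, and are shown to differ by plotting them for small $n$.

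### 2.2 Related Ideas

The intuition that a coevolutionary algorithm can waste evaluations on irrelevant interactions goes back to [11]; see also [3, Section 2.7]. Service and Tauritz later used certificates of dominance to obtain free lunches for a different solution concept, Pareto coevolution [9]. Our better heuristic also relies on a certificate. Our treatment of the worse heuristic is the standard indistinguishability argument of decision tree complexity [1].

Further work on solution concepts, selection rules and performance appears in [4, 5, 6, 7]. We know of no proof of the present theorem other than that of [8], although we have not consulted the full texts of [4, 5, 6, 7, 9].

## 3. FRAMEWORK

We recall the setting of [8] and derive the two facts, (P) and (B), which the proof uses. No earlier result is assumed.

### 3.1 Maximization Over All Test Cases

Let $\mathcal C=\{c_1,c_2,\dots\}$ and $\mathcal T=\{t_1,t_2,\dots\}$ be finite sets of candidates and tests. Let $\mathcal Y$ be a finite, totally ordered set of at least two outcomes. We write $0$ and $1$ for its least and greatest elements.

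Let $\mathcal G$ be the set of all interaction functions $g:\mathcal C\times\mathcal T\to\mathcal Y$. We picture $g$ as a table with a row for each candidate and a column for each test. A candidate $c$ is a *solution* of $g$ if

$$g(c,t)\ge g(c',t)\qquad\text{for all }c'\in\mathcal C,\ t\in\mathcal T.$$

### 3.2 Weak Preference

A *context* is a pair of subsets $C\subseteq\mathcal C$, $T\subseteq\mathcal T$. A candidate *solves* the context if it belongs to $C$ and is a solution of the restriction of $g$ to $C\times T$.

DEFINITION 3.1 (WEAK PREFERENCE [2]). *A candidate $\alpha$ is preferred to another candidate $\beta$ if each context solved by $\beta$ is strictly contained in a context solved by $\alpha$.*

The *preference graph* of $g$ has the candidates as nodes, with an edge from $\beta$ to $\alpha$ whenever $\alpha$ is preferred to $\beta$.

**(P)** *If $g$ has a solution, then its solutions are exactly the nodes with no outgoing edge.*

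Indeed, a solution solves the full context $(\mathcal C,\mathcal T)$, which is strictly contained in no other, so nothing is preferred to it. A non-solution solves only contexts strictly contained in the full one, so every solution is preferred to it.

### 3.3 Candidate Selection Model

A *search heuristic* reads cells of the table one at a time, without repetition. It chooses each cell deterministically from its *sample*, the sequence of cells and outcomes seen so far. We write $a_g^m$ for the sample of heuristic $a$ after $m$ readings of $g$.

A *Bayes optimal rule* $A$ maps each sample to a candidate $c$ with the greatest average value $V(c,g)$ over the functions $g$ consistent with that sample. Ties may be broken by any function of the sample. The proof in [8] uses the *indicator value*, which is one if $c$ is a solution of $g$ and zero otherwise. For numerical outcomes, "value" could also mean the mean outcome of $c$ over the tests. We cover both readings by assuming only that, whenever $g$ has solutions, they are exactly the maximizers of $V(\cdot,g)$.

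Call a candidate a *certain solution* for a sample if it is a solution of every function consistent with that sample.

**(B)** *If a sample has a certain solution, then $A$ selects a certain solution.*

Indeed, let $s$ be a certain solution and let $c$ be selected. Then $V(c,g)\le V(s,g)$ for every consistent $g$, yet the average for $c$ is at least that for $s$. Equality therefore holds for every consistent $g$, so $c$ is a solution of each.

### 3.4 No-Free-Lunch Definition

As in [8], $A(a_g^m)$ also denotes the preference graph of $g$ with the selected node labeled, and $\simeq$ denotes isomorphism of labeled graphs.

DEFINITION 3.2 (FREE LUNCH [8]). *The solution concept and the rule $A$ exhibit free lunches if, for some heuristics $a,b$ and some positive integer $m$, no bijection $\mathcal F:\mathcal G\to\mathcal G$ satisfies*

$$A(a_g^m)\simeq A\big(b_{\mathcal F(g)}^m\big)\qquad\text{for all }g\in\mathcal G.\tag{1}$$

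Given $A$ and $m$, we say that a heuristic *fails* on $g$ if the selected node has an outgoing edge. Isomorphisms preserve this property. A bijection satisfying (1) can therefore exist only if $a$ and $b$ fail on equally many functions.

## 4. ANALYSIS

### 4.1 The Free Lunch

THEOREM 4.1 (MAXIMIZATION OVER ALL TEST CASES). *Let $|\mathcal C|,|\mathcal T|\ge3$ and $|\mathcal Y|\ge2$, and let $A$ be a Bayes optimal rule. For $m=|\mathcal C||\mathcal T|-2$ there are heuristics $a$ and $b$ such that the functions on which $a$ fails form a proper subset of those on which $b$ fails. Hence no bijection satisfies (1), and maximization over all test cases with $A$ exhibits free lunches under the weak preference relation.*

PROOF. Set aside the four cells marked $x,y,z,w$ below. Call $g$ *special* if, outside these cells, it equals $0$ in column $t_1$ and $1$ in all other columns.

$$
\begin{array}{c|ccccc}
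 & t_1&t_2&t_3&t_4&\cdots\\ \hline
c_1& x&1&1&1&\cdots\\
c_2& y&1&1&1&\cdots\\
c_3& 0&z&w&1&\cdots\\
c_4& 0&1&1&1&\cdots\\
\vdots&\vdots&\vdots&\vdots&\vdots&
\end{array}
$$

Both heuristics first read all the other cells in the same fixed order, which reveals whether $g$ is special. Then $b$ reads $z$ and $w$. Heuristic $a$ does the same unless $g$ is special, in which case it reads $x$ and $y$.

*If $g$ is not special, the heuristics agree.* Their samples are identical, so both fail or neither does.

*Heuristic $a$ fails on no special function.* If $g(x)\ge g(y)$, then $c_1$ is a solution whatever $z$ and $w$ contain. Otherwise $c_2$ is. By (B) the rule selects a solution, and by (P) this is not a failure.

*Heuristic $b$ fails on some special function.* Take the special functions whose entries at $(x,y,z,w)$ are $(1,0,1,1)$ and $(0,1,1,1)$. The only solution of the first is $c_1$, and the only solution of the second is $c_2$. They give $b$ the same sample, and hence the same selection. By (P), $b$ fails on at least one of them. $\square$

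### 4.2 Smaller Problems

Theorem 4.1 completes the proof of the theorem of [8]. For the indicator value, we can also settle problems with only two candidates or two tests. We use one further fact.

**(S)** *If $c$ strictly outperforms every other candidate on some test $t$, then $c$ has no outgoing edge.*

This holds because $c$ solves $(\mathcal C,\{t\})$, and no other candidate solves any context containing it.

THEOREM 4.2 (THE EXCEPTIONAL SIZE). *Let $|\mathcal C|,|\mathcal T|,|\mathcal Y|\ge2$, and let $A$ be a Bayes optimal rule for the indicator value. Maximization over all test cases with $A$ exhibits free lunches if and only if the three sizes are not all equal to $2$.*

PROOF. Call $c$ a *sole contender* for a sample if the sample shows it to be strictly best on some test, and it is a solution of at least one consistent function. All other candidates then have average value zero. So $A$ selects $c$, and by (S) there is no failure.

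In the first two cases we argue as in Theorem 4.1: the heuristics agree on non-special functions, and only $b$ fails on a special one. Now let $x=(c_1,t_1)$ and $y=(c_1,t_2)$.

*Case 1: $|\mathcal C|$ or $|\mathcal T|$ exceeds $2$.* Choose a cell $z\ne y$ outside row $c_2$ and column $t_1$. Call $g$ special if, outside $x,y,z$, it equals $0$ in column $t_1$ and $1$ elsewhere. Both heuristics read all cells other than these three. Then both read $z$, except that $a$ reads $x$ instead when $g$ is special.

Let $g$ be special. If $g(x)=0$, then $c_2$ is a certain solution for the sample of $a$. If $g(x)>0$, then $c_1$ is a sole contender, since it is strictly best on $t_1$ and is a solution when $y$ and $z$ contain $1$. So $a$ does not fail.

Heuristic $b$ cannot distinguish the special functions with entries $(1,1,1)$ and $(0,0,1)$ at $(x,y,z)$. In the first, $c_1$ is the only solution. In the second, $c_2$ is a solution and $c_1$ is not. So $b$ fails on one of them.

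*Case 2: $|\mathcal C|=|\mathcal T|=2$ and there is an outcome $v$ with $0<v<1$.* Call $g$ special if row $c_2$ is $(0,v)$. Both heuristics read that row and then $x$, except that $a$ reads $y$ instead when $g$ is special.

For special $g$, the sample of $a$ has the certain solution $c_1$ if $g(y)\ge v$, and the sole contender $c_2$ otherwise. So $a$ does not fail. Heuristic $b$ cannot distinguish the special functions in which row $c_1$ is $(0,1)$ and $(0,0)$. Their only solutions are $c_1$ and $c_2$ respectively, so $b$ fails on one of them.

*Case 3: all three sizes equal $2$.* By (P) and (S), the preference graph has one edge if $g$ has exactly one solution, and no edge otherwise. The labeled graph is thus determined, up to isomorphism, by whether it has an edge and whether the heuristic fails. The presence of an edge depends only on $g$, and failure occurs exactly when a solution exists but none is selected. To obtain a bijection satisfying (1), it therefore suffices to show that, for uniformly random $g$ and each $m\le4$, the probability of selecting a solution does not depend on the heuristic.

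Given a sample, the probability that a candidate is a solution is the product, over the two columns, of the probability that it is best or tied there. An unread column gives each candidate the factor $3/4$. A column with one cell read gives one candidate the factor $1$ and the other $1/2$.

- For $m=1$, the rule selects the candidate $c$ with factor $1$, which is a solution with probability $3/4$.
- For $m=2$, this $c$ remains optimal. If the second cell is in the same column, $c$ has probability $3/4$ and its rival at most $3/4$. Otherwise $c$ has at least $1/2$ and its rival at most $1/2$. So the overall probability equals that of keeping $c$, namely $3/4$.
- For $m\ge3$, one column is fully read, and some candidate is known to be best or tied in the other. If the fully read column is a tie, that candidate is a certain solution. If not, only the winner of that column can be a solution. Either way, the rule selects a solution whenever one exists.

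None of these probabilities depends on the heuristic. $\square$

## 5. CONCLUSIONS & FUTURE WORK

The free lunch for maximization over all test cases follows from an inspection of four cells. The argument needs no posterior probabilities, binomial sums or numerical comparison. Under the hypotheses of Theorem 4.1, it allows any number of outcomes, unequal numbers of candidates and tests, and any tie-breaking.

Measuring failure by outgoing edges also makes the passage to graph isomorphism immediate. The proof in [8] instead counts selections of a solution, an event which the labeled graph does not determine. For example, by (P) and (S), a constant table and an identity matrix of order at least two both have edgeless graphs. Yet every candidate is a solution of the first, and none is a solution of the second.

Our heuristic $a$ is adaptive and reads almost the whole table, as Definition 3.2 permits. We do not recover the exact success counts which [8] obtains for its two non-adaptive heuristics. A natural next question is to determine, for each problem size, all the budgets $m$ at which a free lunch occurs.
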